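# Algebraic degree determines the strongly polynomial solvability of combinatorial Eisenberg–Gale markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Eisenberg–Gale markets given by an integer constraint matrix $M$, with the budgets and all right-hand sides as numerical input. They include Kelly's network markets with any number of sources, and their equilibria are often irrational. Let $D(M)$ be the largest algebraic degree of the equilibrium utilities over all rational inputs. We compute an exact equilibrium, in algebraic numbers, with a number of arithmetic operations polynomial in $D(M)$ and the encoding length of $M$. This number does not depend on the budgets or the capacities.

We also prove a converse that needs no complexity assumption. It holds in the usual arithmetic model, where rational inputs are accessed only by field operations and comparisons and intermediate numbers must have polynomial length. Thus a family of matrices with entries of polynomial length has a strongly polynomial equilibrium algorithm *if and only if* its degree is polynomially bounded. For example, a single-source network with a fixed number of additional buyers on fixed paths has such an algorithm. For trees with two sources, no strongly polynomial algorithm in this model can even decide whether a given edge is saturated.

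*Keywords:* Market equilibrium; Eisenberg–Gale program; Proportional fairness; Strongly polynomial algorithm; Algebraic degree; Lower bound

## 1. Motivation

In Kelly's model of rate control [16], the users of a network spend fixed budgets on the capacity of its links. Garg, Jain, Talwar and Vazirani [9] solved this market exactly on a tree with one source, with a number of operations that depends only on the size of the tree. They also gave a three-node example with two sources in which one price is $\sqrt3$. They asked what can be done for general networks, for other Eisenberg–Gale programs, and for markets with irrational solutions.

Since then, exact algorithms have mostly been sought for markets with rational equilibria, and irrational markets have been left to approximation. But $\sqrt3$ is a perfectly good exact answer. Moreover, a question such as "is this link saturated?" has a one-bit answer whatever field the prices lie in. So the example does not tell us whether a second source makes the problem harder, or where strongly polynomial computation ends.

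We locate that boundary for *combinatorial* markets, meaning those whose constraint matrix $M$ has integer entries of polynomial length. Budgets and all right-hand sides are arbitrary. The deciding quantity is the largest algebraic degree $D(M)$ of an equilibrium.

- One algorithm computes exact equilibria for every $M$, with a number of operations polynomial in $D(M)$ and the length of $M$ (Theorem 2).
- In the arithmetic model of Section 3.2, polynomial degree is also necessary for strong polynomiality. This is so even if we only ask whether a group of buyers reaches a given total utility (Theorems 3 and 4).

Irrational markets occur on both sides. A single-source directed network remains strongly polynomial after we add a fixed number of buyers with arbitrary fixed routes. Every combinatorial market with logarithmically many buyers is strongly polynomial too (Corollary 1). On the other hand, repeating one leaf of the example in [9] gives two-source trees for which, in the same model, saturation of an edge cannot be decided in strongly polynomial time (Theorem 5).

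## 2. Outline

Section 3 defines the markets, the model of computation and the degree. Section 4 reviews earlier work. Section 5 states the computational problems and collects standard tools. Section 6 solves the convex program on an affine subspace and gives a formula for the degree. Section 7 presents the algorithm. Section 8 analyzes it and proves the lower bounds. Section 9 discusses limitations and open questions.

## 3. Market equilibrium

### 3.1. Eisenberg–Gale markets

Let $M$ be an integer matrix with $N$ columns and encoding length $\langle M\rangle$. The first $n$ coordinates of $z\in\mathbb R^N$ are the utilities of the buyers, written $x=z_{[n]}$. The other coordinates are *auxiliary*; they represent slacks, flows or allocations. Given budgets $m>0$ and a right-hand side $c$, the Eisenberg–Gale program [7,15] is

$$\text{maximize }\sum_{i=1}^n m_i\log x_i\qquad\text{subject to}\quad Mz=c,\quad z\ge0. \tag{1}$$

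The pair $(m,c)$ is *admissible* if (1) has an optimal solution with $x>0$. We consider only matrices that have an admissible pair. By strict concavity the optimal utility vector $x^*$ is unique.

By the KKT conditions, a feasible $z$ is optimal if and only if some $y=M^Tp$ satisfies

$$x_iy_i=m_i\quad(i\le n),\qquad y_j\ge0,\quad y_jz_j=0\quad(j>n). \tag{2}$$

We call $(z,p)$ an *equilibrium*.

A network with fixed routes has $M=[A\ I]$, where $A$ is the edge–route incidence matrix. Then $c$ holds the capacities and $p$ the edge prices. A nonnegative integer matrix $A$ gives a Fisher market with Leontief utilities. Multipath routing is modelled by adding flow variables and conservation equations.

### 3.2. Strongly polynomial algorithms

We use the arithmetic model of [12, Section 1.3], in the form stated in [10,20]. An algorithm starts with its rational inputs and the constants $0$ and $1$. An *operation* adds, subtracts, multiplies or divides stored numbers, or tests the sign of one. There is no other access to the inputs. In particular, no operation returns a denominator or an integer part.

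The algorithm is *strongly polynomial* if the number of operations is polynomial in the dimensions of the input, and all stored numbers have length polynomial in the length of the input.

### 3.3. Algebraic degree

The *degree* $D(M)$ is the maximum of $[\mathbb Q(x_1^*,\dots,x_n^*):\mathbb Q]$ over all admissible rational $(m,c)$.

Every entry of $c$ may vary in this definition. For fixed routes and for Leontief markets, this just means all capacities or supplies. For multipath routing it also allows nonzero right-hand sides in the conservation equations.

## 4. Literature related to exact computation of equilibria

The earlier work falls into three groups.

The first group concerns rational equilibria. Jain and Vazirani [15] introduced Eisenberg–Gale markets and extended [9] to all single-source networks. Chakrabarty, Devanur and Vazirani [4] proved that two-buyer markets are rational, and strongly polynomial when their constraints are combinatorial. Orlin [23] gave a strongly polynomial algorithm for linear Fisher markets, and Garg and Végh [10] gave one for linear exchange markets. Vazirani [31] proposed rational convex programs as a general setting for exact algorithms. We know of no earlier result that characterizes strong polynomiality for a class containing irrational markets.

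The second group concerns optimization with an operation count independent of the numerical data. Tardos [29] achieved this for linear programs with combinatorial matrices, and Adler and Beling [1] extended her method to certain algebraic coefficients. Recent preprints treat general linear programs; see [20]. Végh [32] treated a class of separable convex flow problems. Cui, Li and Miao [6] treated separable quadratic objectives over any integer matrix.

Our outer loop follows [32,6]: solve a trial problem, then identify one more multiplier that must vanish. Its proximity argument goes back to Hochbaum and Shanthikumar [14]. In our setting the trial point is irrational, so we must control its degree and find its distance from the optimum by other means. We use Frank–Tardos rounding [8], Megiddo's parametric search [21], and the idea of accuracy certificates [22].

The third group is algebraic. Varchenko [30] related the critical points of sums of logarithms to the bounded regions of a hyperplane arrangement. The count that we need appears in [11,25,27]. The matrices in Lemma 3 are a weighted form of the determinantal representation of Kummer and Vinzant [18].

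On the side of lower bounds, Hochbaum [13] ruled out strongly polynomial algorithms for finding integer or approximate solutions of general nonlinear allocation problems. Cucker, Shub and Smale [5] used irreducible hypersurfaces to prove lower bounds in Koiran's weak model [17], which restricts degrees by definition. We combine their argument with the determinant method of Bombieri and Pila [3] to derive a degree restriction from the restriction on lengths.

## 5. Problem statement

A real algebraic number $\theta$ is represented by a rational polynomial that vanishes at $\theta$, together with the signs of its derivatives there. We consider two problems for an admissible rational pair $(m,c)$.

1. **Exact equilibrium.** Output a real algebraic number $\theta$, and an equilibrium whose coordinates are given as rational functions of $\theta$.
2. **Threshold.** Given also $J\subseteq[n]$ and a rational $\lambda$, decide whether $\sum_{i\in J}x_i^*\ge\lambda$.

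We call an object *short* if its encoding length is polynomial in $\langle M\rangle$. A polynomial-time bit computation on short data costs $\mathrm{poly}(\langle M\rangle)$ operations. Unmarked norms and distances are $\ell_\infty$. Fix a short integer $\kappa\ge1$ that bounds the absolute values of all subdeterminants of $M$.

We use the strong polynomiality of Gaussian elimination [12] and the following two facts.

**T1** [26]. Every $v\in\ker M$ has a *conformal decomposition* $v=\sum_k\alpha_kh^k$. Here $\alpha_k>0$, each $h^k$ is an integer vector in $\ker M$ with $\|h^k\|\le\kappa$, and $h^k_jv_j>0$ whenever $h^k_j\ne0$.

**T2** [2, Chapters 11 and 13]. The sign vectors realized on $\mathbb R^2$ by $s$ rational bivariate polynomials of degree at most $d$ can be listed with $\mathrm{poly}(s,d)$ operations. The numbers used have length polynomial in $s$, $d$ and the coefficient lengths. By including derivatives, we can list in order the real roots $\Delta$ of a polynomial $P(\theta,\cdot)$, and find the signs of other polynomials at $(\theta,\Delta)$.

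We also need the rounding of Frank and Tardos for real vectors. We recall its proof to show that linear sign queries suffice.

**Lemma 1** ([8]). *Let $w\in\mathbb R^k$ be accessible through the signs of integer linear forms in $w$, and let $K$ be a positive integer. In time $\mathrm{poly}(k,\log K)$ one can find an integer vector $\bar w$ such that $\langle\bar w,h\rangle$ and $\langle w,h\rangle$ have the same sign for every integer $h$ with $\|h\|\le K$.*

**Proof.** If $w=0$, return $0$. Otherwise put $w'=w/\|w\|$, $\varepsilon=1/(4kK)$ and $Q=2^{k^2}\varepsilon^{-k}$. Approximate $w'$ within $\varepsilon/Q$ by binary search. Simultaneous Diophantine approximation [19] then gives an integer $1\le q\le Q$ and an integer vector $v$ with $\|qw'-v\|\le2\varepsilon$.

The vector $e=qw-\|w\|v$ is a known integer linear image of $w$. It vanishes wherever $w'_i\in\{0,\pm1\}$, so it has smaller support. Since $|\langle qw'-v,h\rangle|\le1/2$, the sign of $\langle w,h\rangle$ is that of $\langle v,h\rangle$ if this is nonzero, and that of $\langle e,h\rangle$ otherwise. Compute $\bar e$ recursively and return $(K\|\bar e\|_1+1)v+\bar e$. Each of the at most $k$ levels adds polynomially many bits. ∎

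Lemma 1 lets us solve any standard-form linear program with a short matrix, a short objective and right-hand side $w$. Take $K$ to bound its subdeterminants. By Cramer's rule, $w$ and $\bar w$ have the same feasible bases, and dual feasibility does not involve $w$. So an optimal basis for $\bar w$ is optimal for $w$. All linear programs below are of this kind.

## 6. Convex program and algebraic degree

### 6.1. The program on an affine subspace

Let $R$ be a rational $r\times n$ matrix of rank $r$ with nonzero columns $a_1,\dots,a_n$. For an $r$-set $B\subseteq[n]$, write $[R]_B$ for the corresponding minor. The set $B$ is a *basis* if $[R]_B\ne0$. For a vector $y$, write $y^B=\prod_{i\in B}y_i$.

The *Möbius number* $\mu=\mu(R)\ge1$ is the value at $(1,0)$ of the Tutte polynomial of the column matroid. We use three known facts about it.

**M1.** Identifying parallel columns preserves $\mu$, and deleting a column does not increase it. Both follow from deletion–contraction.

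**M2** [11,27]. Call $b$ *generic* if it is not in the span of any $r-1$ columns. For generic $b$, the hyperplanes $x_i=0$ divide $\{x:Rx=b\}$ into regions, exactly $\mu$ of which are bounded.

**M3** [18, Theorem 3.1; 25]. Let $\mathbf 1$ be the all-ones vector. The space
$$H=\{w\in\textstyle\bigwedge^r\mathbb R^n:\ \mathbf 1\wedge w=0,\ \ w_B=0\text{ unless }B\text{ is a basis}\}$$
has dimension $\mu$.

A *critical point* for $(m,b)$ is a vector $x$ with $Rx=b$ such that $x_iy_i=m_i$ for all $i$, for some $y=R^Tp$. Each bounded region contains one, namely the maximizer of $\sum m_i\log|x_i|$ on that region.

If $y=R^Tp$ has no zero entry, define $w(y)_B=[R]_B/y^B$. These are the maximal minors of $R\,\mathrm{diag}(y)^{-1}$, whose row space contains $\mathbf 1$. Hence $w(y)\in H$.

The first lemma shows that we can afford to list all bases.

**Lemma 2.** *If no two columns of $R$ are parallel, then $R$ has at least $\mu$ and at most $\mu(\mu+1)/2$ bases.*

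**Proof.** The lower bound is M3. For the upper bound, fix an ordered basis $B=(i_1,\dots,i_r)$. The *level* of a column is the least $k$ such that the column lies in the span of $a_{i_1},\dots,a_{i_k}$. In every basis, the $k$th smallest level is at least $k$.

Choose $y$ in the row space with $y_{i_k}=t^{r-k}$. As $t\to0$, a coordinate of level $k$ has exact order $t^{r-k}$. So $y^Bw(y)$ converges to a vector of $H$ whose support consists of the bases with one column of each level. Reversing the order of $B$ gives a second vector of $H$.

Suppose $B'$ lies in both supports. For each $k$, one subset of $B'$ has the same span as $a_{i_1},\dots,a_{i_k}$, and another has the same span as $a_{i_k},\dots,a_{i_r}$. Since $B'$ is independent, the intersection of the two subsets spans the line through $a_{i_k}$. Hence $i_k\in B'$, and so $B'=B$.

The coordinatewise product of the two vectors is therefore supported exactly on $B$. Such products, over all pairs from the $\mu$-dimensional space $H$, span at most $\mu(\mu+1)/2$ dimensions. ∎

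**Lemma 3.** *Suppose that the row space of $R$ contains a positive vector, that $m>0$ and $b$ are rational, and that $Rx=b$ has a positive solution. Let $\hat x$ maximize $\sum m_i\log x_i$ over these solutions. With $\mathrm{poly}(n,\mu)$ operations one can compute a real root $\theta$ of a rational polynomial of degree $\mu$, and rational polynomials $P_i$ with $\hat x_i=P_i(\theta)$. All numbers have length polynomial in $\mu$ and the input length.*

**Proof.** Parallel columns have the form $a_i=\gamma_ia$ with $\gamma_i>0$. Replace each parallel class by one variable $X=\sum\gamma_ix_i$ with budget $\bar m=\sum m_i$. The original variables are recovered from $x_i=m_iX/(\gamma_i\bar m)$. So we may assume that no two columns are parallel.

List the bases by searching the basis exchange graph, which is connected. Then compute a basis of $H$. The only nontrivial equations in $\mathbf 1\wedge w=0$ are indexed by sets $B\cup\{i\}$ with $B$ a basis. By Lemma 2 these steps have polynomial cost.

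Give $H$ the inner product $(w,w')=\sum_Bm^Bw_Bw'_B$. Let $v(B)$ be the basic solution of $Rx=b$ for the basis $B$. Define operators $X_1,\dots,X_n$ on $H$ by
$$(X_iw,w')=\sum_B m^B\,v(B)_i\,w_Bw'_B .$$
They are self-adjoint, depend linearly on $b$, and have rational matrices.

Let $x$ be a critical point, with its vector $y$. We claim that
$$X_i\,w(y)=x_i\,w(y)\qquad(i=1,\dots,n). \tag{3}$$
Take any $\ell\in\mathbb R^n$ with $\lambda=\langle\ell,x\rangle\ne0$, and put $R'=\lambda R-b\ell^T$. Then $R'x=0$, so the rows of $R'\mathrm{diag}(x)$ are orthogonal to $\mathbf 1$. Every $w'\in H$ has the form $\mathbf 1\wedge\omega$. Hence $\sum_B[R']_B\,x^Bw'_B=0$. For a basis $B$, the rank-one update formula and the equations $x_iy_i=m_i$ give
$$[R']_B=\lambda^{r-1}[R]_B\big(\lambda-\langle\ell,v(B)\rangle\big),\qquad [R]_B\,x^B=m^Bw(y)_B .$$
Thus $\sum_i\ell_iX_iw(y)=\langle\ell,x\rangle w(y)$. The permitted vectors $\ell$ span $\mathbb R^n$, which proves (3).

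For generic $b$, M2 and (3) give $\mu$ common eigenvectors with distinct vectors of eigenvalues. They form a basis of $H$, so the $X_i$ commute. By continuity they commute for every $b$. Being self-adjoint, they are simultaneously diagonalizable.

Put $X(t)=\sum_it^{i-1}X_i$. For some $t\in\{0,\dots,n\mu^2\}$, distinct vectors of joint eigenvalues give distinct eigenvalues of $X(t)$. For that $t$ there are polynomials $P_i$ of degree below $\mu$ with $X_i=P_i(X(t))$. We find such a $t$ and the $P_i$ by solving rational linear systems.

By (3), $\hat x=(P_i(\theta))_i$ for some root $\theta$ of the characteristic polynomial of $X(t)$. Use T2 to select a root for which this vector $x$ is positive, satisfies $Rx=b$, and has $(m_i/x_i)_i$ in the row space of $R$. These conditions characterize $\hat x$.

The computation consists of a constant number of stages of linear algebra and sign determination, each of polynomial size. This gives the bound on lengths. ∎

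For the example in [9], $X_1$ is the compression of $\mathrm{diag}(-1,1,0)$ to the plane $w_{12}-w_{13}+w_{23}=0$. Its eigenvalues are $\pm1/\sqrt3$, and the positive one is the rate of the first buyer.

### 6.2. The degree of the market

Two columns lie in the same *component* of the matroid if they are equal or some circuit contains both. This is an equivalence relation [24]. Choose a set $J$ with exactly one index from each component. Define
$$\Phi(x,p)=\big((x_i\langle a_i,p\rangle)_{i\le n},\ Rx\big),\qquad \varphi(x,p)=\Big(\Phi(x,p),\ \sum_{i\in J}x_i\Big).$$
We write $(m,b,\lambda)$ for the coordinates of the target of $\varphi$.

**Lemma 4.** *The rational polynomials that vanish on the image of $\varphi$ are the multiples of one irreducible polynomial $F(m,b,\lambda)$, and $\deg_\lambda F\ge\mu$.*

**Proof.** Put $y=R^Tp$. At a point where all $x_iy_i>0$, let $\Omega=\mathrm{diag}(x_i/y_i)$. Differentiating $\Phi$ gives
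$$dx=\mathrm{diag}(y)^{-1}dm-\Omega R^Tdp,\qquad R\,dx=db. \tag{4}$$
Since $R\Omega R^T$ is positive definite, the Jacobian of $\Phi$ is invertible there. The coordinates of $\Phi$ are thus algebraically independent. The ideal in question is then a prime of height one, so it has an irreducible generator $F$.

Fix $m>0$ and a generic $b$. The $\mu$ critical points given by M2 extend to analytic local inverses of $\Phi$ on a small ball, with distinct $x$-parts. It suffices to show that the $\mu$ functions $\sum_{i\in J}x_i$ on this ball are pairwise different. At a general point of the ball they are then $\mu$ distinct roots of the nonzero polynomial $F(m,b,\cdot)$.

Let $\ell$ be the indicator vector of $J$. On one branch, write $\ell=R^Tq+s$ with $R\Omega s=0$. By (4),
$$d\langle\ell,x\rangle=\langle q,db\rangle+\sum_i\frac{s_i}{y_i}\,dm_i .$$
Suppose a second branch, marked by primes, gives the same function. Then $q=q'$, hence $s=s'$, and also $s_i/y_i=s_i/y'_i$. So $x_i=x'_i$ wherever $s_i\ne0$.

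If $i$ lies in no circuit, then $b$ determines $x_i$, and $x_i=x_i'$. Otherwise choose a circuit $C$ containing $i$ and the member $j$ of $J$ in its component. Let $h\in\ker R$ have support $C$. Then $\langle s,h\rangle=\langle\ell,h\rangle=h_j\ne0$.

Now regard $s$ as a rational function of the diagonal of $\Omega$. Extend $C\setminus\{i\}$ to a basis $B$. Set the diagonal entries on $B$ to $1$, and let the others tend to $0$. Then $s_B\to0$, so $s_i\to h_j/h_i\ne0$. Thus $s_i$ is a nonzero rational function.

Along the branch, $(x,p)$ ranges over an open set, and so does the diagonal of $\Omega$. Hence $s_i\ne0$ on a dense subset of the ball, and again $x_i=x_i'$. We conclude that $x=x'$, a contradiction. ∎

We now return to $M$.

**Definition 1** (*Price support*). A set $S$ of auxiliary indices is a *price support* if some nonnegative vector in the row space of $M$ has support exactly $[n]\cup S$.

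For a price support $S$, let
$$V_S=\{h_{[n]}:\ h\in\ker M,\ h_S=0\}.$$
Let $R_S$ be a short matrix with independent rows and kernel $V_S$. Let $\Lambda$ be a short linear map that lifts each vector of $V_S$ to such an $h$.

The row space of $R_S$ consists of the vectors $y_{[n]}$, where $y$ is in the row space of $M$ and is supported in $[n]\cup S$. In particular it contains a positive vector. For fixed routes, the price supports are the edge sets that meet every route, and $R_S$ can be taken to be a row basis of the corresponding rows of $A$.

**Lemma 5.** *For each price support $S$, one can choose $R=R_S$ with positive integer entries, and a short affine map $b\mapsto c(b)$, with the following properties for all $x\in(0,3)^n$.*

1. *The pair $(m,c(Rx))$ is admissible for every $m>0$.*
2. *If $(m,b)=\Phi(x,p)$ with $p>0$, then the equilibrium utilities for $(m,c(b))$ are $x$.*

**Proof.** Start with a short integer vector $y^1$ as in Definition 1. Choose further short integer vectors $y^2,\dots,y^r$ in the row space of $M$, supported in $[n]\cup S$, so that the restrictions of all $r$ vectors to $[n]$ form a basis of $V_S^\perp$. Adding multiples of $y^1$ makes them positive on $[n]\cup S$. Take the restrictions as the rows of $R$.

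Let $\pi$ be the orthogonal projection onto $V_S$. Let $e$ be the indicator vector of the auxiliary indices outside $S$. Put
$$z(x)=(x-\pi x,\,0)+Ke+\Lambda\pi x .$$
Then $z(x)_{[n]}=x$ and $z(x)_S=0$. For a large enough short $K$, we have $z(x)\ge0$ on $(0,3)^n$.

Since $M\Lambda\pi x=0$ and $x-\pi x=R^T(RR^T)^{-1}Rx$, the vector $Mz(x)$ is an affine function $c(Rx)$. The vector $y^1$ shows that the feasible utilities are bounded, which proves the first claim. The vector $\sum_kp_ky^k$ satisfies (2) together with $z(x)$, which proves the second. ∎

**Theorem 1.** *$D(M)$ is the maximum of $\mu(R_S)$ over all price supports $S$.*

**Proof.** Take an equilibrium of a rational instance, and let $S$ be the auxiliary support of $y$ in (2). This is a price support. The vector $x^*$ lies in the projection of $\{z:Mz=c,\ z_S=0\}$, which is a rational translate of $V_S$. It is a positive critical point there. By Lemma 3 its degree is at most $\mu(R_S)$.

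Conversely, fix $S$ and take $R$ from Lemma 5. The set $\Phi((1,2)^{n+r})$ is open. By Hilbert's irreducibility theorem, the rational points $(m,b)$ at which $F(m,b,\cdot)$ is irreducible of full degree are dense in $\mathbb R^{n+r}$ [28, Chapter 3]. Choose one in this open set. For the instance $(m,c(b))$, the number $\sum_{i\in J}x_i^*$ is a root of $F(m,b,\cdot)$. By Lemma 4 its degree is at least $\mu(R_S)$. ∎

## 7. The algorithm

Lemma 3 solves the market once the right price support is known. There may be exponentially many supports, and the algorithm tries at most $N$ of them.

For the analysis, fix one vector $y^*$ that satisfies (2) at an equilibrium. The algorithm keeps a set $S$ of auxiliary indices and maintains these invariants.

**I1.** $y_j^*=0$ for every auxiliary index $j\notin S$.

**I2.** Whenever **trial** is called, $S$ is a price support.

**I3.** Nothing but $S$ is passed from one iteration to the next.

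> **Algorithm 1.** Exact equilibrium
>
> 1. $S\leftarrow\{n+1,\dots,N\}$.
> 2. Replace $S$ by the largest price support contained in it.
> 3. $\hat z\leftarrow$ **trial**$(S)$.
> 4. If **search**$(S,\hat z)$ returns an index $j$, remove $j$ from $S$ and go to step 2.
> 5. Set $x^*=\hat z_{[n]}$. Find the auxiliary variables and the prices by linear programming.

**Theorem 2.** *For every integer matrix $M$ and every admissible rational $(m,c)$, Algorithm 1 computes an exact equilibrium with $\mathrm{poly}(\langle M\rangle,D(M))$ operations. All numbers have length polynomial in $D(M)$ and the input length. The algorithm does not need to know $D(M)$.*

The subroutines refer to the unknown set and distance
$$Z=\{z:\ Mz=c,\ z_{[n]}=x^*,\ z_S\ge0\},\qquad \rho=\mathrm{dist}(\hat z,Z).$$
The set $Z$ contains every optimal solution, and $\langle y^*,z\rangle$ is constant on it. So I1 and (2) give
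$$y_j^*z_j=0\qquad(z\in Z,\ j\in S). \tag{5}$$
We may therefore remove $j$ from $S$ as soon as we know that some point of $Z$ has $z_j>0$.

### 7.1. Subroutine *trial*

Find a point $z^0$ that minimizes $\sum_{j\in S}z_j$ subject to $Mz=c$ and $z_{[n]\cup S}\ge0$. Consider the nonempty polytope
$$\mathcal P=\{x\ge0:\ R_Sx=R_Sz^0_{[n]}\}.$$
By linear programming, find the set $U$ of buyers whose coordinate is positive somewhere on $\mathcal P$.

Let $\hat x$ maximize $\sum_{i\in U}m_i\log x_i$ on $\mathcal P$. Compute it by applying Lemma 3 to a row basis of the columns of $R_S$ in $U$. If $U$ is empty, then $\hat x=0$. Return
$$\hat z=z^0+\Lambda(\hat x-z^0_{[n]}).$$
Its coordinates are polynomials in one algebraic number $\theta$, and $\hat z_S=z^0_S\ge0$.

### 7.2. Subroutine *cut*

The input is any $z$ with $Mz=c$. Let $I$ consist of the buyers $i$ with $z_i\le0$ and the indices $j\in S$ with $z_j<0$. Put $y_i=m_i/z_i$ for the buyers outside $I$, and set all other coordinates of $y$ to zero.

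Round $y$ to $\bar y$ by Lemma 1 with $K=\kappa$. Return
$$g=\bar y+(\kappa\|\bar y\|_1+1)\,\mathbf 1_I ,$$
where $\mathbf 1_I$ is the indicator vector of $I$. There is a short integer $\Gamma\ge1$, independent of $z$, with $\|g\|_1\le\Gamma$.

### 7.3. Subroutine *probe*

This subroutine examines the neighbourhood of $\hat z$ at a scale $\Delta>0$. Put
$$C_a=\{u\in\ker M:\|u\|\le a\},\qquad \eta=\frac1{32N\kappa^2}.$$
We assume $d=\dim\ker M\ge1$. Otherwise $\hat z$ is the only feasible point and step 4 of Algorithm 1 is skipped.

> **Algorithm 2.** Subroutine probe$(\Delta)$
>
> 1. Find points $u^1,u^2,\ldots\in C_2$ and vectors $g^t=$ **cut**$(\hat z+\Delta u^t)$ such that the function $\psi(u)=\min_t\langle g^t,u-u^t\rangle$ is at most $\eta$ on $C_2$.
> 2. If $\psi<0$ throughout $C_1$, return "too small".
> 3. Find convex weights $\alpha_t$ with $\sum_t\alpha_t\langle g^t,u-u^t\rangle\le4\eta$ for all $u\in C_3$. Put $\bar u=\sum_t\alpha_tu^t$.
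> 4. If $\bar u_j>4\kappa\eta$ for some $j\in S$, return $j$. Otherwise return "too large".

Step 1 uses the central-cut ellipsoid method [12, Theorem 3.2.1] in rational coordinates on $\ker M$. A query point outside $C_2$ is answered with a violated inequality of $C_2$. A query point $u^t\in C_2$ is answered with the halfspace $\langle g^t,u-u^t\rangle\ge0$. If $g^t$ is orthogonal to $\ker M$, then $\psi\le0$ and step 1 is finished.

After $\mathrm{poly}(\langle M\rangle)$ queries, all at short points, the set $\{u\in C_2:\psi(u)\ge0\}$ has less than a fraction $(\eta/4\Gamma)^d$ of the volume of $C_2$. This forces $\psi\le\eta$ on $C_2$. Indeed, if $\psi(u)>\eta$, the set would contain the copy of $C_2$ contracted towards $u$ by the factor $\eta/4\Gamma$.

Steps 2 and 3 are linear programs with short data. Thus **probe** uses $m$, $\hat z$ and $\Delta$ only through the sign queries made by **cut**. After clearing positive denominators, each query asks for the sign of a polynomial $P(\theta,\Delta)$ of degree at most $n$ in $\Delta$.

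### 7.4. Subroutine *search*

The useful scale is $\Delta=\rho$, which is unknown. Following Megiddo [21], we simulate **probe** with $\Delta$ left symbolic.

Suppose the simulation asks for the sign of $P(\theta,\Delta)$. If this polynomial in $\Delta$ is identically zero, we answer zero. Otherwise we run **probe** at each of its positive roots, using T2. If one of these runs returns an index, **search** returns that index. If none does, we answer with the sign just to the right of the largest root reported as too small. When there is no such root, we use the sign just to the right of $0$.

If the simulation itself returns an index, **search** returns it. Otherwise **search** returns nothing.

## 8. Analysis

Lemmas 6–9 assume I1 and I2.

**Lemma 6.** *Every $z^*\in Z$ satisfies $\sum_{j\in S}(z_j^*-\hat z_j)\ge0$ and $\rho\le\kappa\|z_S^*-\hat z_S\|_1$.*

**Proof.** The first inequality follows from the choice of $z^0$. For the second, take a conformal decomposition $z^*-\hat z=\sum_k\alpha_kh^k$, and consider a term $h$ with $h_S=0$.

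For a buyer $i\notin U$ we have $\hat x_i=0<x_i^*$, so $h_i\ge0$. Hence $\hat x+\varepsilon h_{[n]}\in\mathcal P$ for small $\varepsilon>0$. By the definition of $U$, it follows that $h_i=0$ for these buyers. So $h_{[n]}$ and $-h_{[n]}$ are both feasible directions at $\hat x$, and $\sum_{i\in U}m_ih_i/\hat x_i=0$.

By I1 we also have $\sum_{i\in U}m_ih_i/x_i^*=\langle y^*,h\rangle=0$. Subtracting gives
$$\sum_{i\in U}\frac{m_i\,h_i\,(x_i^*-\hat x_i)}{\hat x_i\,x_i^*}=0 .$$
By conformity, $h_{[n]}=0$.

Subtracting all such terms from $z^*$ therefore leaves a point of $Z$. Every remaining term has a nonzero integer entry in $S$. There is no cancellation, so the remaining coefficients sum to at most $\|z_S^*-\hat z_S\|_1$. The bound follows from $\|h^k\|\le\kappa$. ∎

The next lemma explains why the sizes of the budgets do not matter. The rounded gradient gives a cut whose depth is proportional to the distance from $Z$.

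**Lemma 7.** *If $g=$ **cut**$(z)$, then $\kappa\langle g,z^*-z\rangle\ge\mathrm{dist}(z,Z)$ for every $z^*\in Z$.*

**Proof.** Take a conformal decomposition $z^*-z=\sum_k\alpha_kh^k$, and let $h$ be one of its terms. Then $h_I\ge0$. If $h_I\ne0$, the definition of $g$ gives $\langle g,h\rangle\ge1$.

If $h_I=0$, then $\langle g,h\rangle$ has the sign of
$$\langle y,h\rangle=\langle y-y^*,h\rangle=\sum_{i\in[n]\setminus I}m_i\Big(\frac1{z_i}-\frac1{x_i^*}\Big)h_i-\sum_{j\in S\setminus I}y_j^*h_j .$$
Each term of the first sum is nonnegative, and is positive if $h_i\ne0$. In the second sum, $y_j^*>0$ implies $z_j^*=0\le z_j$ by (5), and hence $h_j\le0$.

So $\langle g,h\rangle$ is always a nonnegative integer, and it is zero only if $h$ vanishes on $I\cup[n]$. Subtract from $z^*$ all terms with $\langle g,h\rangle=0$. The coordinates in $I\cup[n]$ do not change. Each coordinate in $S\setminus I$ stays between the nonnegative numbers $z_j$ and $z_j^*$. The new point therefore lies in $Z$, and
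$$\mathrm{dist}(z,Z)\le\kappa\sum_{k:\,\langle g,h^k\rangle\ge1}\alpha_k\le\kappa\langle g,z^*-z\rangle. \qquad ∎$$

**Lemma 8.** *The subroutine **probe**$(\Delta)$ is well defined. If it returns $j$, then $y_j^*=0$. If it returns "too small", then $\Delta<\rho$. If it returns "too large", then $\Delta>\rho$.*

**Proof.** Let $W=(Z-\hat z)/\Delta\subseteq\ker M$. Lemma 7 says that
$$\kappa\langle g^t,w-u^t\rangle\ge\mathrm{dist}(u^t,W)\qquad\text{for all }t\text{ and all }w\in W. \tag{6}$$
In particular $\psi\ge0$ on $W$. If step 2 returns, then $W$ misses $C_1$, and so $\Delta<\rho$.

Otherwise some $u^0\in C_1$ has $\psi(u^0)\ge0$. The function $\psi$ is concave and is at most $\eta$ within distance $1$ of $u^0$. Hence
$$\psi(u)\le\eta\max(1,\|u-u^0\|)\qquad(u\in\ker M). \tag{7}$$
So $\psi\le4\eta$ on $C_3$, and the weights in step 3 exist by the minimax theorem.

Let $w$ be a point of $W$ of least norm. By (6) and (7),
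$$\|w\|-2\le\kappa\psi(w)\le\kappa\eta(\|w\|+1).$$
Since $\kappa\eta\le1/4$, we get $w\in C_3$. Averaging (6) and using the convexity of distance now gives $\mathrm{dist}(\bar u,W)\le4\kappa\eta$. Let $w'\in W$ attain this distance.

If step 4 returns $j$, then $w'_j>0$. The point $\hat z+\Delta w'\in Z$ has a positive $j$th coordinate, so $y_j^*=0$ by (5).

Otherwise $w'_j\le8\kappa\eta$ for all $j\in S$. By Lemma 6 these coordinates have a nonnegative sum, so $\|w'_S\|_1\le16N\kappa\eta$. The same lemma then gives $\rho\le16N\kappa^2\eta\Delta=\Delta/2$. ∎

**Lemma 9.** *If **search** returns $j$, then $y_j^*=0$. If it returns nothing, then $\hat z_{[n]}=x^*$.*

**Proof.** An index returned at a root is correct by Lemma 8. Suppose no root returns an index. Then every root has been correctly and strictly compared with $\rho$.

If $\rho>0$, the simulation is the run of **probe**$(\rho)$. Neither "too small" nor "too large" is possible for that run, so it returns a correct index.

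If $\rho=0$, then $\hat z\in Z$. The simulation is the run of **probe**$(\Delta)$ for all sufficiently small $\Delta>0$, so any index it returns is again correct. ∎

**Proof of Theorem 2.** Consider the cone of nonnegative vectors in the row space of $M$ that are supported in $[n]\cup S$. By I1 it contains $y^*$. Step 2 finds its maximal support by linear programming. This preserves I1 and establishes I2.

By Lemma 9, step 4 also preserves I1, and step 5 is reached with the correct $x^*$. There are at most $N$ iterations.

Once $x^*$ is known, finding the auxiliary variables is a linear feasibility problem. Finding $p$ from (2) is then another. Both have short matrices and right-hand sides in $\mathbb Q(\theta)$, so Lemma 1 and T2 solve them.

By I2, M1 and Theorem 1, every matrix passed to Lemma 3 has Möbius number at most $D(M)$. Each call to **search** makes $\mathrm{poly}(\langle M\rangle)$ calls to **probe**. Each of these makes $\mathrm{poly}(\langle M\rangle)$ sign queries.

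A query involves only $\theta$ and one root $\Delta$. Its polynomials have degree $O(nD(M))$ and are formed directly from $m$, $\hat z$ and short numbers. So T2 gives the stated bounds within one iteration. By I3, neither degrees nor lengths accumulate between iterations. ∎

### 8.1. Irrational markets of small degree

**Corollary 1.** *Exact equilibria can be computed in strongly polynomial time in the following cases.*

1. *The matrix has integer entries of polynomial length and there are $O(\log N)$ buyers. This includes multipath routing between arbitrary source–sink pairs of a directed graph.*
2. *Any number of buyers draw flow from one source in a directed graph, and a fixed number $k$ of further buyers use arbitrary fixed paths.*

**Proof.** By M3, a Möbius number is at most the number of bases. So $D(M)\le2^n$, which proves the first case.

For the second, fix a price support $S$. Call an arc *free* if neither its flow variable nor its slack variable lies in $S$. Consider the vectors of $V_S$ that vanish on the $k$ further buyers. They are defined by one equation for each connected component of free arcs, ignoring directions and counting isolated nodes, that does not contain the source. The equation says that the coordinates of the sinks in that component sum to zero.

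These equations have disjoint supports. Hence the columns of $R_S$ for the single-source buyers become independent once parallel columns are identified. After this identification, every basis of $R_S$ omits the same number of columns, and that number is at most $k$. So there are at most $n^k$ bases, and $D(M)\le n^k$. ∎

The irrational example of [9] belongs to the second case with $k=1$.

### 8.2. Polynomial degree is necessary

The *height* of a fraction $a/b$ in lowest terms is $\log_2\max(|a|,|b|)$. An algorithm has *height bound* $\beta$ if, on inputs of height at most $L$, every stored number has height at most $\beta(L)$. We take $\beta$ to be nondecreasing and integer-valued, with $\beta(L)\ge L$.

**Theorem 3.** *Suppose that an algorithm in the model of Section 3.2 solves the threshold problem for $M$ on all admissible rational inputs, with at most $T$ operations and height bound $\beta$. Then*
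$$D(M)\le3\,\beta\big(q\,\beta(q)\big)+2,$$
*where $q$ is an absolute polynomial in $\langle M\rangle$ and $T$.*

A few operations can produce a function of exponential degree. The key point is that such a function must take a long value at some argument of small length.

**Lemma 10.** *Let $f\in\mathbb Q(t)$ have degree $d\ge1$, meaning the larger of the degrees of its reduced numerator and denominator. Suppose that $f$ is defined and has height at most $h$ at every integer in $[0,66d^3]$. Then $d\le3h+2$.*

**Proof.** The function has at most $2d$ complex zeros and poles. Each lies at distance less than $16d^2$ from at most $32d^2$ integers. So some integer in $[0,64d^3]$ is at distance at least $16d^2$ from all of them. Move the origin to that integer and write $f=P/Q$, where
$$P(t)=f(0)\prod_{i=1}^d(1-\alpha_it),\qquad Q(t)=\prod_{j=1}^d(1-\gamma_jt).$$
Here $|\alpha_i|,|\gamma_j|\le1/(16d^2)$. One of the two lists may contain zeros, and $\alpha_i\ne\gamma_j$ for all $i,j$.

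Let $E$ be the determinant of the $2d\times2d$ matrix with rows
$$\big(1,t,\dots,t^{d-1},\,f(t),tf(t),\dots,t^{d-1}f(t)\big),\qquad t=1,\dots,2d.$$
If we multiply row $t$ by $Q(t)$, the matrix becomes a Vandermonde matrix times a Sylvester matrix. Therefore
$$|E|=\frac{\prod_{1\le s<t\le2d}(t-s)\ \cdot\ |f(0)|^d\prod_{i,j}|\alpha_i-\gamma_j|}{\prod_{t=1}^{2d}|Q(t)|}\ne0 .$$

Each row has a common denominator at most $2^h$, so $|E|\ge2^{-2dh}$. On the other hand, $|Q(t)|\ge(1-1/(8d))^d\ge1/2$, so
$$|E|\le(4d^2)^{d^2}\,2^{dh}\,(8d^2)^{-d^2}\,2^{2d}=2^{dh+2d-d^2}.$$
Comparing the two bounds gives $d\le3h+2$. ∎

**Lemma 11.** *Let $R$ be an integer matrix with $J$ and $\varphi$ as in Section 6.2, and let $\sigma\ge\langle R\rangle$ be an integer. Suppose that an algorithm with input $(m,b,\lambda)$ has these two properties.*

1. *It uses at most $T$ operations and has height bound $\beta$ on all rational inputs within distance $2^{-\sigma}$ of $\varphi([1,2]^{n+r})$.*
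2. *For every rational $(x,p)\in[1,2]^{n+r}$, its answer at $\varphi(x,p)$ changes when $\lambda$ is increased by any sufficiently small positive rational.*

*Then $\mu(R)\le3\beta(q\beta(q))+2$, where $q$ is an absolute polynomial in $\sigma$ and $T$.*

**Proof.** We count the reading of each input as a step, which increases $T$ by $O(\sigma)$. The runs on the inputs in property 1 form a tree with at most $3^{T+1}$ nodes. Each node that produces a number computes a rational function of the input. Its reduced numerator and denominator have degree at most $2^T$.

*A general point on the boundary.* Let $F$ be the polynomial of Lemma 4. Let $G$ be the product of all the numerators in the tree that are not divisible by $F$. Then $G\circ\varphi$ is a nonzero polynomial of degree $2^{O(T)}$. So it is nonzero at some point $(x,p)$ of a grid in $[1,2]^{n+r}$ with spacing $2^{-O(T)}$.

Put $\zeta=\varphi(x,p)$. Its coordinates have height at most some integer $L_0=O(\sigma+T)$. Let $h_0=\beta(L_0)$.

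*A step of large degree.* Follow the run on $\zeta$. The run never divides by zero, so all its rational functions are defined at $\zeta$. Call a step *singular* if it produces $0$ although its rational function is not identically zero.

If no step were singular, all nearby inputs would follow the same path, contrary to property 2. Let $f=P/Q$ be the reduced function at the first singular step. Then $P(\zeta)=0$ and $Q(\zeta)\ne0$. By the choice of $\zeta$, the polynomial $F$ divides $P$. Hence $d=\max(\deg P,\deg Q)$ satisfies $\mu(R)\le d\le2^T$.

*Many inputs reach this step.* Every earlier value either comes from the zero function or has absolute value between $2^{-h_0}$ and $2^{h_0}$. As long as errors are at most $2^{-h_0-1}$, one operation multiplies the largest error by at most $2^{3h_0+2}$. The worst case is division. So every rational input within distance
$$\varepsilon_0=2^{-\sigma-(3h_0+2)(T+1)}$$
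of $\zeta$ follows the same path up to the singular step, where the algorithm stores the value of $f$.

*Restriction to a line.* Let $a$ be a vector of indeterminates. The substitution $a\mapsto ta$ is an automorphism of $\mathbb Q[a,t,t^{-1}]$, so $P(\zeta+ta)$ and $Q(\zeta+ta)$ are coprime in that ring. Since $Q(\zeta)\ne0$, the variable $t$ is not a common factor. They are therefore coprime in $\mathbb Q[a,t]$, and hence in $\mathbb Q(a)[t]$.

The product of their resultant in $t$ and their two leading coefficients is thus a nonzero polynomial in $a$, of degree at most $4d^2$. Choose an integer vector $a$ with entries in $[0,4d^2]$ at which it is nonzero. Put $\varepsilon=2^{-5T-9}\varepsilon_0$. Then $t\mapsto f(\zeta+t\varepsilon a)$ has degree exactly $d$.

For integers $0\le t\le66d^3$, the input $\zeta+t\varepsilon a$ lies within $\varepsilon_0$ of $\zeta$. Its coordinates have height at most some $L_1=O(\sigma+Th_0)$. So the corresponding values of $f$ have height at most $\beta(L_1)$. Lemma 10 gives $d\le3\beta(L_1)+2$, as required. ∎

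**Proof of Theorem 3.** By Theorem 1, choose a price support $S$ with $\mu(R_S)=D(M)$. Take $R$ and $c(\cdot)$ from Lemma 5. On input $(m,b,\lambda)$, compute $c(b)$ and run the given algorithm with the set $J$.

This adds $\mathrm{poly}(\langle M\rangle)$ operations. It replaces the height bound by $\beta(q_0L)$ for $L\ge1$, where $q_0=\mathrm{poly}(\langle M\rangle)$.

By Lemma 5, all inputs within $2^{-\sigma}$ of $\varphi([1,2]^{n+r})$ give admissible instances, for some $\sigma=\mathrm{poly}(\langle M\rangle)$. At $\varphi(x,p)$ the equilibrium utilities are $x$, and the threshold is met with equality. Increasing $\lambda$ changes the answer. So Lemma 11 applies. ∎

**Theorem 4.** *Consider a family of integer matrices whose entries have length polynomial in their dimensions, with all admissible rational pairs $(m,c)$ as inputs. In the model of Section 3.2, the following are equivalent.*

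1. *$D(M)$ is bounded by a polynomial in the dimensions of $M$.*
2. *Exact equilibria can be computed in strongly polynomial time.*
3. *The threshold problem can be solved in strongly polynomial time.*

**Proof.** Theorem 2 shows that 1 implies 2. Applying T2 to the output shows that 2 implies 3. Under 3, both $T$ and $\beta$ are polynomially bounded, so Theorem 3 gives 1. ∎

### 8.3. Two sources in a tree

**Theorem 5.** *In the model of Section 3.2, no strongly polynomial algorithm decides whether a given edge is saturated at equilibrium in a tree with two sources and positive rational budgets and capacities. This holds even when the tree is a star.*

**Proof.** Take a star with centre $v$ and leaves $s,t_0,t_1,\dots,t_k$. The sources are $s$ and $v$. Buyer $0$ sends flow from $s$ to $t_0$. For each $j\ge1$, one buyer sends from $s$ to $t_j$ and another sends from $v$ to $t_j$.

Let $R$ be the incidence matrix of the routes with all edges except $vt_0$. Its columns are $e_0$ and the vectors $e_0+e_j$ and $e_j$ for $1\le j\le k$. They represent the graphic matroid of $k$ triangles sharing one edge. This matroid is connected, so we may take $J=\{0\}$. Its characteristic polynomial is $\chi(t)=(t-1)(t-2)^k$, so $\mu(R)=|\chi(0)|=2^k$.

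Let $b$ hold the capacities of these edges, and let $\lambda$ be the capacity of $vt_0$. At the input $\varphi(x,p)$ with $(x,p)\in[1,2]^{n+r}$, the flows $x$ and the prices $p$ form an equilibrium in which $vt_0$ is saturated at price zero. Increasing $\lambda$ keeps this equilibrium and leaves $vt_0$ unsaturated.

All inputs within distance $1/2$ of these points are positive, so they are valid markets. Lemma 11 gives $2^k\le3\beta(q\beta(q))+2$. For a strongly polynomial algorithm the right side is polynomial in $k$, which is a contradiction. ∎

## 9. Discussion

The contrast between one source and two in [9] turns out to be a difference in complexity. Its cause is the exponential growth of the degree. Irrationality alone does no harm, as Corollary 1 shows.

The lower bounds use both requirements in the definition of strong polynomiality, and their hard inputs are rational numbers at or very near a tie. They do not apply to algorithms that can read denominators or take integer parts, or that need only handle integer inputs. They also say nothing against weakly polynomial time.

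Three questions remain. First, our algorithm uses the ellipsoid method and lattice reduction, and we have not tried to reduce its exponent. A primal-dual algorithm for the second case of Corollary 1 would be closer to the methods of [9].

Second, fixing some right-hand sides, such as those of the conservation equations, may lower the degree. We do not know whether the running time can be made polynomial in that smaller degree.

Third, our operation count depends on the length of the matrix entries. Removing this dependence would extend the characterization to markets with arbitrary utility coefficients.
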